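# Generalization to Novel Views: A Short Proof of the Limitation on Imperfect Universal Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recognition function should assign the same value to different images of one object. Moses and Ullman (1998) proved that no such function can discriminate between general 3D point objects under weak perspective projection, even if it is allowed to make errors. Their assumption is that, over some neighborhood of each object, the directions on which errors occur together cover less than half of the viewing sphere. We give a proof of this theorem that takes a few lines and uses only a choice of coordinate axes and the connectedness of the space of objects. The proof also shows that "less than half" can be replaced by "less than full measure". A short addition gives the sharp condition: it suffices that each object have a neighborhood recognized throughout from two non-parallel directions, whereas one direction does not suffice for objects of three or more points. Under analogous local assumptions, the argument applies to contours and to Lambertian patches without occlusion or cast shadows.

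**Keywords:** object recognition, invariance, reachability

## 1. Introduction

An image does not record how far each point of an object lies along the line of sight. Different objects can therefore produce the same image, and a function that is correct on this image for both objects must give them the same value. Such equalities propagate along chains of objects. If the chains connect all objects, the function cannot discriminate at all. This paper concerns the construction of such chains when some of the images may not be used.

### 1.1. Recognition functions

We follow the terminology of Moses and Ullman (1998). A recognition function is *universal* if it is meant to apply to all 3D objects, and not only to a class of objects or a library of models. It is *consistent* if it takes one value on all the images of each object. It is *imperfect* if this is required only on some of the images of each object, called *recognizable*. The remaining images are *confusable*.

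### 1.2. The goal of this paper

The main theorem of Moses and Ullman (1998), their Proposition 2, concerns imperfect universal functions on point objects under weak perspective projection. Suppose that every object has a neighborhood whose confusable viewing directions, taken together, cover less than half of the viewing sphere. The theorem states that any two objects are then connected by a chain in which successive objects share a recognizable image. Our goal is a simpler proof of this statement with no additional assumptions.

### 1.3. Previous results and summary of our results

For consistent functions, the impossibility of universal recognition is due to Clemens and Jacobs (1991), Burns, Weiss and Riseman (1992), and Moses and Ullman (1992). Burns *et al.* also allow exceptional sets of measure zero. Christian, Derksen and Watkins (2020, Section 5.4.2) give an algebraic treatment for rational invariants of projective cameras. Basri and Moses (1999) study which restricted classes of objects do admit invariants.

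Errors on a substantial fraction of the views were considered by Moses and Ullman (1992), and the theorem stated above is proved in their 1998 paper. We know of no earlier simplification of that proof. It moves the points of the object one at a time and then repairs the steps that use a confusable view. The repair rests on three claims, proved in an appendix:

1. A compactness argument makes the neighborhood size and the measure bound uniform.
2. A short step is replaced by a detour through a point of its bisecting plane. The point is found by estimating measures in two cones of directions, which is the source of the constant one half.
3. Long steps are subdivided into short ones.

Our proof (Proposition 1) needs none of these claims. We first choose three directions that are never confusable near a given object, and then move all the points at once along these directions only. No step needs repair.

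Both ingredients of this proof are known. Changing one coordinate of all the points at a time is the construction that Moses and Ullman (1998, Proposition 3) use for *consistent* functions on contours, and they note that it works for point sets as well. Passing from local to global reachability by connectedness is standard, for example in the theorem of Chow (1939) and Rashevskii, which we do not use. Our contribution is the observation that the construction for the consistent case also settles the imperfect case, if it is carried out locally in oblique axes adapted to the recognition function.

The proof allows the confusable directions of a neighborhood to have any measure short of the full sphere. Proposition 2 shows that two non-parallel recognizable directions per neighborhood are enough, and that one is not enough for objects of at least three points. Propositions 3 and 4 give the corresponding statements for contours and Lambertian patches. These three propositions are additions, and the proof of the main theorem does not depend on them.

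Sections 2 and 3 contain the definitions, Section 4 the proofs, and Section 5 a summary.

## 2. Recognition functions and consistency

An *object* is a list $O=(\mathbf p_1,\dots,\mathbf p_n)$ of points in space, regarded as a point of $\mathbb R^{3n}$. The *universe* $\mathcal U$ is the set of objects under consideration. In the universal case $\mathcal U=\mathbb R^{3n}$, but we allow any connected open subset. This covers the convention that the $n$ points must be distinct, since removing finitely many subspaces of codimension three leaves $\mathbb R^{3n}$ connected.

A weak perspective *image* of $O$ from the unit direction $\mathbf v$ is a list

$$(P\mathbf p_1+\mathbf t,\ \dots,\ P\mathbf p_n+\mathbf t).$$

Here $\mathbf t\in\mathbb R^2$, and $P$ is a $2\times3$ matrix whose rows have the same nonzero length and are perpendicular to each other and to $\mathbf v$. The choice of $P$ and $\mathbf t$ accounts for scaling, rotation, reflection and translation in the image plane.

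A *recognition function* $f$ maps images to an arbitrary set of values. No regularity of $f$ is assumed. Each image of an object $O$ is either recognizable or confusable for $O$, and $f$ takes a single value on the images that are recognizable for $O$.

Let $E_f(O)$ be the set of directions from which $O$ has a confusable image. Thus every image of $O$ from a direction outside $E_f(O)$ is recognizable. This agrees with the convention of Moses and Ullman, under which recognizability is unaffected by the image-plane transformations listed above. For $\epsilon>0$ put

$$\hat E_f(O,\epsilon)=\bigcup_{O'\in\,\mathcal U,\ |O'-O|<\epsilon}E_f(O').$$

Let $\Phi(O,\epsilon)$ be the measure of this set, with the whole sphere given measure $1$. If the set is not measurable, either inner or outer measure may be used.

**Definition 1.** A direction $\mathbf v$ is *good* for a set of objects $B$ if $\mathbf v\notin E_f(O)$ for every $O\in B$.

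The good directions for the $\epsilon$-neighborhood of $O$ are exactly those outside $\hat E_f(O,\epsilon)$.

## 3. Reachability partition

The following notion is due to Moses and Ullman.

**Definition 2.** An *$\mathcal I_{rec}$-reachability sequence* is a finite sequence of objects of $\mathcal U$ in which each object and its successor have a common image that is recognizable for both. Two objects are *$\mathcal I_{rec}$-reachable* if such a sequence joins them.

This is an equivalence relation, and its classes form the *reachability partition* of $\mathcal U$. Successive objects in a sequence receive the same value of $f$ on their recognizable images. Hence, if there is only one class, $f$ takes one value on all the recognizable images of all objects, and it cannot discriminate between any two objects.

We say that two objects *differ along* $\mathbf v$ if they have the form

$$(\mathbf p_1,\dots,\mathbf p_n)\quad\text{and}\quad(\mathbf p_1+a_1\mathbf v,\ \dots,\ \mathbf p_n+a_n\mathbf v)$$

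for some real numbers $a_i$. Since $P\mathbf v=0$, such objects have the same images from $\mathbf v$.

## 4. Universal recognition functions

### 4.1. Imperfect recognition functions

The theorem of Moses and Ullman is the case $\mathcal U=\mathbb R^{3n}$, $\Phi(O,\epsilon_O)<1/2$ of the following proposition.

**Proposition 1.** *Let $\mathcal U\subseteq\mathbb R^{3n}$ be open and connected, and let $f$ be a recognition function on the weak perspective images of its objects. Assume that for every $O\in\mathcal U$ there is an $\epsilon_O>0$ with $\Phi(O,\epsilon_O)<1$, or more generally that every object has a neighborhood with three linearly independent good directions. Then any two objects of $\mathcal U$ are $\mathcal I_{rec}$-reachable, and $f$ cannot discriminate between them.*

**Proof:** The first assumption implies the second. Indeed, if the good directions for the $\epsilon_O$-neighborhood of $O$ did not span $\mathbb R^3$, they would lie on a great circle, and we would have $\Phi(O,\epsilon_O)=1$.

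Fix an object $O$, a neighborhood $B$ of $O$, and independent directions $\mathbf v_1,\mathbf v_2,\mathbf v_3$ that are good for $B$. Use these directions as coordinate axes, writing

$$\mathbf p_i=x_i\mathbf v_1+y_i\mathbf v_2+z_i\mathbf v_3 .$$

An object is now a triple of vectors in $\mathbb R^n$. Being a neighborhood of $O=(\mathbf x,\mathbf y,\mathbf z)$, the set $B$ contains an open box $X\times Y\times Z$ around $O$. For any $O'=(\mathbf x',\mathbf y',\mathbf z')$ in this box, the four objects

$$O=(\mathbf x,\mathbf y,\mathbf z),\qquad(\mathbf x',\mathbf y,\mathbf z),\qquad(\mathbf x',\mathbf y',\mathbf z),\qquad(\mathbf x',\mathbf y',\mathbf z')=O' \tag{1}$$

all lie in the box. Successive objects differ along $\mathbf v_1$, $\mathbf v_2$ and $\mathbf v_3$, respectively. They therefore share an image from that direction, and this image is recognizable for both because the direction is good for $B$. So the whole box lies in the class of $O$.

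Every class of the reachability partition is therefore open. Since $\mathcal U$ is connected, there is only one class. □

### 4.2. The number of good directions

The proof above did not use the fact that a rotated copy of a recognizable image is recognizable. With this fact, two good directions can do the work of a third.

**Proposition 2.** *Let $\mathcal U\subseteq\mathbb R^{3n}$ be open and connected. If every object has a neighborhood with two non-parallel good directions, then any two objects are $\mathcal I_{rec}$-reachable. On the other hand, for $\mathcal U=\mathbb R^{3n}$ and $n\ge3$, there is an imperfect recognition function that has a direction good for all of $\mathcal U$ and that discriminates between some objects.*

**Proof:** Fix $O$, an open neighborhood $B\subseteq\mathcal U$ of $O$, and non-parallel directions $\mathbf u,\mathbf v$ that are good for $B$. Let $R$ be the rotation about the axis $\mathbf u$ by an angle $\theta\in(0,\pi)$ so small that $RO\in B$. Then

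$$B'=\{Q\in B: RQ\in B\}$$

is an open neighborhood of $O$. Put $\mathbf w=R^{-1}\mathbf v$. The components of $\mathbf v$ and $\mathbf w$ perpendicular to $\mathbf u$ are nonzero and form the angle $\theta$, so $\mathbf u,\mathbf v,\mathbf w$ are linearly independent.

If $P$ is a projection matrix for the direction $\mathbf u$, then so is $PR^{-1}$, and $(PR^{-1})R\mathbf p=P\mathbf p$. Hence every $Q\in B'$ shares with $RQ$ an image from $\mathbf u$ that is recognizable for both. If $Q,Q'\in B'$ differ along $\mathbf w$, then $RQ,RQ'\in B$ differ along $\mathbf v$. It follows that

$$Q,\quad RQ,\quad RQ',\quad Q' \tag{2}$$

is an $\mathcal I_{rec}$-reachability sequence. Now form the sequence (1) with the axes $\mathbf u,\mathbf v,\mathbf w$ and a box inside $B'$, and replace its last step by (2). As before, every class is open, and so there is only one class.

For the second statement, fix a direction $\mathbf u$. Let $f(I)$ be the class of the image $I$ under scaling, rotation, reflection and translation. All the images of an object $O$ from $\mathbf u$ belong to one such class. Declare an image of $O$ recognizable if it belongs to that class. Then $\mathbf u$ is good for $\mathcal U$. An object whose projection along $\mathbf u$ is collinear receives a different value from one whose projection is not, and both kinds exist when $n\ge3$. □

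### 4.3. Contour images

Let $T$ be a fixed finite union of disjoint closed bounded intervals. A *contour object* is a continuous map $\mathbf p:T\to\mathbb R^3$, and its images are the curves $P\mathbf p(\tau)+\mathbf t$, $\tau\in T$. The distance between two objects is $\max_\tau|\mathbf p(\tau)-\mathbf p'(\tau)|$. Good directions and reachability are defined as before.

**Proposition 3.** *If every contour object has a neighborhood with two non-parallel good directions, then any two contour objects are $\mathcal I_{rec}$-reachable.*

**Proof:** The contour objects form a normed vector space, which is connected. Any basis of $\mathbb R^3$ identifies it homeomorphically with $C(T)\times C(T)\times C(T)$, where $C(T)$ is the space of continuous real functions on $T$. Rotations act continuously on this space. The arguments for (1) and (2) therefore apply unchanged, with $\mathbf x,\mathbf y,\mathbf z\in C(T)$. □

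Moses and Ullman (1998, Proposition 3) treat the case in which every image is recognizable.

### 4.4. Consistency with respect to illumination

A Lambertian patch is described by its position $\mathbf p_i$ and a vector $\mathbf b_i\ne0$, its unit normal multiplied by its albedo. The objects with $n$ patches form a connected open subset of $\mathbb R^{6n}$.

A *viewing condition* is a pair $(\mathbf v,\mathbf l)$ consisting of a viewing direction and a light vector. An image under this condition records the projected positions and the grey levels $\max(0,\mathbf l\cdot\mathbf b_i)$. Patches need not face the light, and occlusion and cast shadows are not modeled. A viewing condition is *good* for a set $B$ if, for every object of $B$, all of its images under this condition are recognizable.

**Proposition 4.** *Assume that every object of $n$ Lambertian patches has a neighborhood whose good viewing conditions include three linearly independent viewing directions and two linearly independent light vectors. Then any two such objects are $\mathcal I_{rec}$-reachable.*

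**Proof:** Fix an object and such a neighborhood. Let $\mathbf v_1,\mathbf v_2,\mathbf v_3$ be the directions and $\mathbf l,\mathbf l'$ the light vectors. The planes $\mathbf l^\perp$ and $\mathbf l'^\perp$ are distinct, so their union contains a basis $\mathbf w_1,\mathbf w_2,\mathbf w_3$ of $\mathbb R^3$. Express the $\mathbf p_i$ in the basis $\mathbf v_k$ and the $\mathbf b_i$ in the basis $\mathbf w_k$. An object becomes a list of six vectors in $\mathbb R^n$.

Changing the coefficients of $\mathbf v_k$ does not affect images from the direction $\mathbf v_k$. Changing the coefficients of $\mathbf w_k$ does not affect images under a light perpendicular to $\mathbf w_k$. In each case the images under some good condition are preserved.

Choose an open box, a product of six open sets, that contains the object and lies in the neighborhood. Every object of the box is reached by replacing the six vectors one at a time. Hence every class is open, and by connectedness there is only one class. □

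Moses and Ullman (1998, Proposition 4) again treat the case in which every image is recognizable.

## 5. Summary and Discussion

The limitation on imperfect universal recognition follows from two facts. Three independent good directions connect an object to all nearby objects in three steps, and the space of objects is connected. Measure enters only through the fact that a great circle has measure zero. Table 1 compares this proof with the original one.

*Table 1.* The two proofs of the main theorem.

| | Moses and Ullman (1998) | Proposition 1 |
|---|---|---|
| Local assumption | $\Phi<1/2$ | $\Phi<1$, or three independent good directions |
| Local step | Detour for each point, found by a measure estimate on two cones | The sequence (1) |
| Global step | Uniform constants by compactness, then subdivision | Connectedness |

By Proposition 2, the constant one half is not a real threshold. If a universal function on point objects discriminates at all, then there is an object none of whose neighborhoods is recognized throughout from two non-parallel directions. The limitation thus comes from the requirement that nearby objects share recognizable directions, and very few shared directions are needed to produce it.
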